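# Lower Bounds for Pivotal Tests of Sufficiency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Up to polynomial factors, the known pivoting tests for sufficiency take $2^n$ steps on a real $n\times n$ matrix, and $\binom nr$ steps if its rank is $r\le n/2$. We consider all adaptive tests in which each branching is an arbitrary semialgebraic condition on a $k\times k$ submatrix of one pivotal transform. Without any complexity-theoretic hypothesis, we prove that such tests need $2^{n-o(n)}$ branchings if $k=o(n)$, and $\binom nr^{1-o(1)}$ branchings on matrices of rank $r$ if $k=o(r)$. The first bound also holds for **P**-matrices. For sufficiency it fails as soon as $k$ is proportional to $n$.

## 1. INTRODUCTION

Following Cottle, Pang, and Venkateswaran [4], call $A\in\mathbb R^{n\times n}$ *column sufficient* if the products $x_i(Ax)_i$ can all be nonpositive only when they all vanish. It is *row sufficient* if $A^T$ has this property, and *sufficient* if both $A$ and $A^T$ have it. These classes govern the solvability of the linear complementarity problem and the convexity of its solution set. Each lies between the classes $\mathbf P$ and $\mathbf P_0$ of matrices with positive and nonnegative principal minors, respectively.

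Cottle and Guu [3] reduced sufficiency to a condition on the $2\times2$ principal submatrices of all principal transforms. Väliaho [12] developed inductive tests using $O(n^32^n)$ operations, and proved that for rank $r<n$ it is enough to examine the principal submatrices of order $r+1$. Tsatsomeros and Li [10] recognize **P**-matrices in $O(2^n)$ operations. We ask whether better criteria of this kind could lower the base $2$ or the exponent $r$. One might hope to gain from nonprincipal pivots, from adaptivity, from using magnitudes as well as signs, or from examining larger submatrices.

The known hardness results leave this open. Recognition is co-NP-complete for **P**-matrices (Coxson [5]), column sufficient matrices (Tseng [11]), and sufficient matrices (Ma, Végh, and Vladu [9]), but this determines no exponent. Wei [13] gives an exponential bound for locating a nonpositive principal minor when one may ask only whether a given principal minor is positive.

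We study *pivotal tests of width $k$*. At each step such a test selects any pivotal transform of $A$ and any $k\times k$ submatrix of it, and asks any semialgebraic question about that submatrix. Only the questions are counted. The pivoting tests above have width at most two. We prove that, for an absolute constant $C$, every test of width $k$ for (row, column) sufficiency needs

$$2^{\,n(1-C(k/n)^{1/4})}$$

questions in the worst case, and

$$\binom nr^{1-C(k/r)^{1/4}}$$

questions if the rank is known to be $r\le n/2$. The first bound holds for every class between $\mathbf P$ and $\mathbf P_0$. Conversely, $O(n^52^{n-k})$ questions decide sufficiency when $2\le k\le n$. Thus the base $2$ is optimal exactly when $k=o(n)$.

Several ingredients are borrowed. The adversary argument with many almost vanishing determinants is due to Erickson and Seidel [7], and the curve $(1,x,\dots,x^{r-2},x^r)$ was used for this purpose by Erickson [6]. Ailon and Chazelle [1] used error-correcting codes against linear queries involving few inputs. The code we need comes from compressed sensing [2]. The new difficulty is that a single entry of a transform depends on the whole pivot block, and that the questions have unbounded degree. We construct a family of matrices in which a small submatrix of any transform detects at most one of the many linear relations among the parameters.

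Section 2 defines the tests, and Section 3 constructs the matrices. Section 4 contains the lower bounds and their converse. In Section 5 we give a sharper bound for tests using only signs of minors, and discuss the scope of the results.

## 2. PRELIMINARIES

Let $N=\{1,\dots,n\}$. For $R\subset N$, write $\bar R$ for its complement and $\chi_R$ for its indicator vector, and put $\mathbf 1=\chi_N$. Submatrices are denoted by $A_{RS}$ and $A_{R\cdot}$, and the identity matrix of order $r$ by $\mathrm{Id}_r$. The norm $\|\cdot\|$ is the $\ell_1$-norm. Logarithms are natural, and implied constants are absolute.

If $A_{RS}$ is square and nonsingular, exchanging $y_R$ and $x_S$ in the system $y=Ax$ gives the *pivotal transform* $\mathscr P_{RS}A$. Its rows correspond to the *basic* variables $x_S,y_{\bar R}$, and its columns to the other variables. Its block

$$\mathscr P^*_{RS}A=A_{\bar R\bar S}-A_{\bar RS}A_{RS}^{-1}A_{R\bar S}$$

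is the Schur complement. We abbreviate $\mathscr P_{RR}$ to $\mathscr P_R$. Empty pivot blocks are allowed and have determinant one. A matrix has a property *of order $k$* if all its $k\times k$ principal submatrices have it.

THEOREM 2.1 [3; 12, Theorem 4.1]. *For $n\ge2$, (row, column) sufficiency of $A$ is equivalent to (row, column) sufficiency of order two of all existing transforms $\mathscr P_RA$.*

THEOREM 2.2 [12, Corollary 4.3]. *A matrix of rank $r$ whose principal minors of order at most $r$ are positive is sufficient.*

A *query of width $k$* consists of sets $R,S\subset N$ of equal size, the position of a submatrix of $\mathscr P_{RS}A$ with at most $k$ rows and $k$ columns, and a semialgebraic set $\Omega$. We call this submatrix the *window*. If $\det A_{RS}=0$, the answer is "singular." Otherwise the answer tells whether the pair formed by $\det A_{RS}$ and the window belongs to $\Omega$. The polynomials defining $\Omega$ are unrestricted in number, degree, and real coefficients.

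A *pivotal test of width $k$* is a finite decision tree with such queries at its internal nodes, each leaf accepting or rejecting. Its *cost* is its depth. The tree may depend arbitrarily on $n$, and on the rank if the rank is prescribed.

Put $h=2k+1$. A *frame* is a quadruple $(R,S,I,J)$ of subsets of $N$ with

$$|R|=|S|,\qquad I\subset\bar R,\qquad J\subset\bar S,\qquad |I|,|J|\le h.$$

Its *level* is $p=|R|$. Its *minors* are the determinants $\det A_{R\cup I',S\cup J'}$ with $I'\subset I$, $J'\subset J$, and $|I'|=|J'|$.

LEMMA 2.1. *Let $r\ge1$. The answer to a query of width $k$ is determined by the signs of finitely many polynomials in the minors of one frame, whose level is different from $r$.*

*Proof.* Let the pivot block be $A_{R'S'}$. By Cramer's rule (see [12, Theorem 2.1]), each entry of the transform has the form $\pm\det A_{R''S''}/\det A_{R'S'}$. Here $(R'',S'')$ results from $(R',S')$ by two changes. The row of the entry adds an index to $R'$ or deletes one from $S'$. Its column adds an index to $S'$ or deletes one from $R'$.

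Over the whole window, each of $R',S'$ therefore gains at most $k$ indices and loses at most $k$. Put $p=\max(|R'|-k,0)$, and decrease $p$ by one if it equals $r$. Choose $R\subset R'$ and $S\subset S'$ of size $p$ avoiding the deleted indices. Let $I$ consist of $R'\setminus R$ and the added row indices, and define $J$ likewise. All the determinants involved are minors of this frame. It remains to clear denominators in the description of $\Omega$ by even powers of $\det A_{R'S'}$. ■

## 3. THE TEST MATRICES

Throughout this section we assume

$$r\le n/2,\qquad \eta:=(h/r)^{1/3}\le 1/10. \tag{3.1}$$

We need a subspace that contains many indicator vectors but no vector concentrated on $h$ coordinates. The first step is the null space property of expanders [2], which we prove with the parameters required here.

LEMMA 3.1. *Let $0<\theta<1$, $d=\lceil\theta^{-1}\log(5n/h)\rceil$, and $q=\lceil2e^2h/\theta\rceil$. There is a zero-one matrix $H$ with $n$ columns and $d$ blocks of $q$ rows, each column having exactly one $1$ in each block, such that*

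$$\|z_I\|\le4\theta\|z\|\qquad\text{whenever } Hz=0,\ |I|\le h.$$

*Proof.* Choose the positions of the ones independently and uniformly. Let $\Gamma(T)$ be the set of rows having a one in some column of $T$. For $|T|=s\le2h$, expose the $ds$ ones of these columns in turn. Each falls in an already occupied row with conditional probability at most $s/q$. With $m=\lceil\theta ds\rceil$, the probability of at least $m$ such repetitions is at most

$$\binom{ds}{m}\Big(\frac sq\Big)^m\le\Big(\frac{s}{2eh}\Big)^{\theta ds}\le\Big(\frac{s}{10n}\Big)^s.$$

Since $\binom ns\le(en/s)^s$ and $\sum_{s\ge1}(e/10)^s<1$, some $H$ satisfies

$$d|T|-|\Gamma(T)|\le\theta d|T|\qquad\text{for all } |T|\le2h. \tag{3.2}$$

Let $Hz=0$, and number the columns so that $|z_1|\ge\dots\ge|z_n|$. Split $N$ into consecutive blocks $N_0,N_1,\dots$ of size $h$, the last possibly shorter. Let $b_j$ count the ones of column $j$ that lie in rows of $\Gamma(N_0)$ and are not the first one in their row. In each of these rows, the equation $Hz=0$ bounds the modulus of the first term by the sum of the moduli of the others. Adding these inequalities gives

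$$\sum_{j\le h}(d-b_j)|z_j|\le\sum_{j\in N}b_j|z_j|. \tag{3.3}$$

By (3.2), $\sum_{j\le s}b_j\le\theta ds$ for $s\le h$. Partial summation yields $\sum_{j\le h}b_j|z_j|\le\theta d\|z_{N_0}\|$.

For $l\ge1$, applying (3.2) to $N_0\cup N_l$ gives $\sum_{j\in N_l}b_j\le2\theta dh$. Also $|z_j|\le\|z_{N_{l-1}}\|/h$ for $j\in N_l$. Hence $\sum_{j>h}b_j|z_j|\le2\theta d\|z\|$. Substitution in (3.3) gives $\|z_{N_0}\|\le4\theta\|z\|$. ■

THEOREM 3.1. *There is a subspace $L\subset\mathbb R^n$ such that*

$$\|z_I\|\le\eta\|z_{\bar I}\|\qquad\text{for all } z\in L,\ |I|\le h, \tag{3.4}$$

*and such that $Z:=\{Q\subset N: |Q|=r,\ \chi_Q\in L\}$ satisfies*

$$|Z|\ge\binom nr^{1-O(\eta\log^2(1/\eta))}. \tag{3.5}$$

*Proof.* Apply Lemma 3.1 with $\theta=\eta/20$. Then $q=\Theta(\eta^2r)$ and $d=O(\eta^{-1}\log(1/\eta)\log(n/r))$. For $|Q|=r$, each block of $H\chi_Q$ consists of $q$ nonnegative integers with sum $r$. The logarithm of the number of possible vectors $H\chi_Q$ is therefore at most

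$$dq\log\big(e(1+r/q)\big)=O\big(\eta\log^2(1/\eta)\big)\,r\log(n/r).$$

Choose $Q_0$ so that $H\chi_{Q_0}$ is the most frequent value, and put $L=\ker H+\mathbb R\chi_{Q_0}$. Since $\log\binom nr\ge r\log(n/r)$, we obtain (3.5).

Let $z=z'+a\chi_{Q_0}$ with $Hz'=0$. The components of $z'$ sum to zero, so $|a|r\le\|z\|$ and $\|z'\|\le2\|z\|$. Thus

$$\|z_I\|\le(8\theta+h/r)\|z\|\le\tfrac12\eta\|z\|,$$

which implies (3.4). ■

Fix $L$ and $Z$, and put $W=L^\perp$. For $t\in\mathbb R^n$ let $U(t)$ be the $n\times r$ matrix with rows $u(t_i)$, where

$$u(x)=(1,x,\dots,x^{r-2},x^r).$$

If the $t_i$ are distinct, any $r-1$ rows are independent and any $r+1$ rows have rank $r$. For $|R|=r$ we have the generalized Vandermonde identity

$$\det U(t)_{R\cdot}=\Delta_R(t)\,\sigma_R(t), \tag{3.6}$$

where $\Delta_R(t)=\prod_{i<j;\ i,j\in R}(t_j-t_i)$ and $\sigma_R(t)=\sum_{i\in R}t_i$.

Our matrices depend on the parameters

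$$\omega=(\lambda,t,G,E)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{r\times r}\times\mathbb R^{n\times n}.$$

They are $B$ and $B+\delta E$, where

$$B=B(\omega)=YV^T,\qquad Y=\operatorname{diag}(\lambda)\,U(t)\,G,\qquad V=U(s),$$

and $s$ is the constant vector provided by the next theorem. Let $X$ be the linear subspace of the parameter space defined by $t\in W$.

THEOREM 3.2. *There are a vector $s$ with distinct components and an open set $O$ meeting $X$ such that the following hold for $\omega\in O$:*

(i) *$B$ has rank $r$, and $\det B_{QQ}$ has the sign of $\sigma_Q(t)$ for every $Q\in Z$.*

(ii) *If $\sigma_Q(t)>0$ for every $Q\in Z$, then $B$ is sufficient, and $B+\delta E\in\mathbf P$ for all sufficiently small $\delta>0$.*

*Proof.* By (3.4), $\chi_{\{i\}}-\chi_{\{j\}}\notin L$ for $i\ne j$. Avoiding finitely many proper subspaces of $W$, choose $t^*\in W$ with distinct components and with $\sigma_R(t^*)\ne0$ for all $r$-sets $R\notin Z$. Put

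$$s=t^*+\gamma\mathbf 1,\qquad \omega^*=(\mathbf 1,t^*,\mathrm{Id}_r,\mathrm{Id}_n).$$

As $\gamma\to0$, the principal minors of $B(\omega^*)$ of order less than $r$ tend to positive Gram determinants. Fix $\gamma>0$ so small that these minors are positive and that $\sigma_R(s)\sigma_R(t^*)>0$ for all $r$-sets $R\notin Z$. For $R\in Z$ we have $\sigma_R(s)=r\gamma>0$. By (3.6),

$$\det B_{RR}=\Big(\prod_{i\in R}\lambda_i\Big)\det G\;\Delta_R(t)\Delta_R(t^*)\,\sigma_R(t)\sigma_R(s),\qquad |R|=r.$$

Hence, near $\omega^*$, the principal minors indexed by $Z$ have the asserted signs, and all other principal minors of order at most $r$ are positive.

Two members of $Z$ cannot differ by a single exchange. So every set $T$ with $|T|>r$ contains an $r$-set outside $Z$. In particular, $B$ has rank $r$ near $\omega^*$, and Theorem 2.2 gives the sufficiency asserted in (ii).

For $|T|>r$, the polynomial $\det(B+\delta E)_{TT}$ is divisible by $\delta^{|T|-r}$. At $\omega^*$ the coefficient of this power is

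$$\sum_{R\subset T,\ |R|=r}\det B_{RR}>0.$$

Take for $O$ a neighborhood of $\omega^*$ so small that these coefficients also remain positive. This completes (ii). ■

## 4. BOUNDS FOR PIVOTAL TESTS

On $X$, all the principal minors of $B$ indexed by $Z$ vanish. The next two lemmas show that a frame detects at most one of the linear relations defining $X$. In both we retain the setting of Section 3 and fix a frame $(R,S,I,J)$ of level $p\ne r$.

Call the frame *critical* if $r-h\le p\le r-1$ and $L$ contains a vector

$$\ell=\chi_R+c,\qquad c_{\bar I}=0.$$

By (3.4), this vector is unique and satisfies

$$\|c\|\le\eta p. \tag{4.1}$$

Put $\rho(t)=\ell^Tt$ for a critical frame, and $\rho(t)=1$ otherwise. A *unit* is a quotient of two polynomials in $\omega$, neither of which vanishes identically on $X$. Products and quotients of units are units. We shall use the fact that vectors with distinct components are dense in $W$.

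LEMMA 4.1. *Let $f$ be a polynomial in the minors of the frame. Then $f(B(\omega))$ is either identically zero or equal to $\rho^a\psi$, where $a\ge0$ is an integer and $\psi$ is a unit not involving $E$.*

*Proof.* There are three cases.

*Case I: $p>r$.* All the minors of the frame vanish on $B$, so $f(B)$ is constant.

*Case II: $p<r-h$.* We have $f(B)=\Phi(Y_{R\cup I,\cdot})$ for a polynomial $\Phi$. Take $\lambda=\mathbf 1$ and $t\in W$ with distinct components. Since $|R\cup I|\le r-1$, the rows of $U(t)_{R\cup I,\cdot}$ are independent. Thus $Y_{R\cup I,\cdot}$ takes every value as $G$ varies. Either $\Phi=0$ or $f(B)$ is a unit.

*Case III: $r-h\le p\le r-1$.* Put $m=r-p$, $\sigma=\sigma_R(t)$, and

$$\pi(x)=\prod_{i\in R}(x-t_i),\qquad w(x,\sigma)=(1,x,\dots,x^{m-2},\,x^m+\sigma x^{m-1}).$$

For $m=1$, only the last component of $w$ is present. The components of the row vector

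$$\big(1,x,\dots,x^{p-1},\ \pi(x)w(x,\sigma)\big)$$

are monic of degrees $0,1,\dots,r-2,r$, and the last has no term in $x^{r-1}$. This vector therefore equals $u(x)M$, where $M$ is unit upper triangular with entries polynomial in $t$.

Set $G'=M^{-1}G$, and define

$$\mu_0=\Delta_R(t)\prod_{i\in R}\lambda_i,\qquad \mu_i=\lambda_i\pi(t_i)\quad(i\in I).$$

Let $D$ have the rows $\mu_iw(t_i,\sigma)$, $i\in I$. The rows of $\operatorname{diag}(\lambda)U(t)M$ indexed by $R$ vanish in the last $m$ columns, and their first $p$ columns have determinant $\mu_0$. Consequently

$$\det B_{R\cup I',S\cup J'}=\pm\mu_0\det\left(\begin{bmatrix}\mathrm{Id}_p&0\\0&D_{I'\cdot}\end{bmatrix}G'\,(V_{S\cup J',\cdot})^T\right).$$

Since $V$ is constant, it follows that

$$f(B)=\Phi(\mu_0,\mu_I,G',t_I,\sigma)$$

for a polynomial $\Phi$, which we may assume nonzero.

For fixed $t$ with distinct components, the map $(\lambda,G)\mapsto(\mu_0,\mu_I,G')$ is onto. Hence a polynomial in the arguments of $\Phi$ vanishes on $X$ only if it vanishes at every point with $(t_I,\sigma)\in W'$, where $W'$ is the image of $W$ under $t\mapsto(t_I,\sigma_R(t))$.

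The linear forms vanishing on $W'$ correspond to the vectors $b\chi_R+c\in L$ with $c_{\bar I}=0$. By (3.4), $b=0$ forces $c=0$. If the frame is not critical, $W'$ is therefore the whole space, and $f(B)$ is a unit. If it is critical, $W'$ is the hyperplane $\sigma+c_I^Tt_I=0$. Write $\Phi=(\sigma+c_I^Tt_I)^a\Psi$ with $a$ maximal. Then $\Psi$ does not vanish identically on that hyperplane, so it defines a unit. ■

The next lemma extends this conclusion to the perturbed matrices.

LEMMA 4.2. *Let $f$ be a polynomial in the minors of the frame, and regard $f(B+\delta E)$ as a polynomial in $\delta$ whose coefficients are polynomials in $\omega$. Either it is zero, or its lowest nonzero coefficient is $\rho^a$ times a unit, for some integer $a\ge0$.*

*Proof.* For $\det A_{RS}\ne0$ put

$$\varphi(A)=\big(\det A_{RS},\ (\mathscr P^*_{RS}A)_{IJ}\big),$$

omitting the first component if $p=0$. Schur's formula gives $f(A)=g(\varphi(A))$ for a polynomial $g$. We may assume $g\ne0$.

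*Case I: $p<r$.* For $t$ with distinct components, both $U(t)_{R\cdot}$ and $V_{S\cdot}$ have independent rows. Varying $G$ shows that $\det B_{RS}$ is a unit. Wherever it is nonzero, the differential $d\varphi_B$ is onto: scaling the block $(R,S)$ changes the first component, and the block $(I,J)$ changes the second arbitrarily without affecting the first.

For a multi-index $\beta$ put $g_\beta=(\partial^\beta g)(\varphi(B))/\beta!$. This is a polynomial in the minors of the frame divided by a power of $\det B_{RS}$. By Lemma 4.1, it is zero or equals $\rho^{a_\beta}\psi_\beta$, where the unit $\psi_\beta$ does not involve $E$. For a noncritical frame take $a_\beta=0$.

Some derivative of $g$ is a nonzero constant, so not all $g_\beta$ vanish. Let $\nu$ be the least order of a nonzero $g_\beta$. In what follows, $\beta$ ranges over the indices with $|\beta|=\nu$ and $g_\beta\ne0$. With $a=\min a_\beta$, Taylor's formula gives

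$$f(B+\delta E)=\delta^\nu\rho^a\psi+O(\delta^{\nu+1}),\qquad \psi=\sum_\beta\rho^{a_\beta-a}\psi_\beta\,(d\varphi_BE)^\beta,$$

where the remainder may depend on $\omega$.

Fix $(\lambda,t,G)$ with $t\in W$ at which $\det B_{RS}$ and the numerators and denominators of all the $\psi_\beta$ are nonzero. Then $\psi$ is a nonzero form in $d\varphi_BE$. Since $d\varphi_B$ is onto, $\psi\ne0$ for some $E$. Thus $\psi$ is a unit.

*Case II: $p>r$.* Consider the bordered matrix

$$F(\delta)=\begin{bmatrix}E&Y\\V^T&-\delta\,\mathrm{Id}_r\end{bmatrix}.$$

Let $\hat R,\hat S$ be obtained from $R,S$ by adding the $r$ border indices, and put

$$\varphi_0(\delta)=(-1)^r\det F(\delta)_{\hat R\hat S},\qquad \varphi_1(\delta)=\big(\mathscr P^*_{\hat R\hat S}F(\delta)\big)_{IJ}.$$

The Schur complement of $-\delta\,\mathrm{Id}_r$ in $F(\delta)$ is $\delta^{-1}(B+\delta E)$. Therefore

$$\varphi(B+\delta E)=\big(\delta^{p-r}\varphi_0(\delta),\ \delta\varphi_1(\delta)\big).$$

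Give the first variable of $g$ weight $p-r$ and the others weight one. Let $g_{\min}$ be the nonzero part of $g$ of least weight, say $\nu$. Wherever $\varphi_0(0)\ne0$,

$$f(B+\delta E)=\delta^\nu g_{\min}\big(\varphi_0(0),\varphi_1(0)\big)+O(\delta^{\nu+1}). \tag{4.2}$$

Take $\lambda=\mathbf 1$, $G=\mathrm{Id}_r$, and $t\in W$ with distinct components. Then $Y_{R\cdot}$ and $V_{S\cdot}$ have rank $r$. Reduce both to $[\mathrm{Id}_r\ \ 0]^T$ by changes of basis. This exhibits $\varphi_0(0)$ as a nonzero multiple of a minor of order $p-r\ge1$ of the correspondingly transformed $E_{RS}$. So $\varphi_0(0)$ takes every real value as $E_{RS}$ varies.

Moreover, $\varphi_1(0)$ is $E_{IJ}$ plus terms not involving $E_{IJ}$. The pair $(\varphi_0(0),\varphi_1(0))$ thus takes, on $X$, every value with nonzero first component. Hence the leading coefficient in (4.2) is a unit. ■

We can now prove the main result.

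THEOREM 4.1. *There is an absolute constant $C$ such that the following hold for every pivotal test of width $k\ge1$ on real $n\times n$ matrices, $n\ge2$.*

(i) *Let $1\le r\le n/2$. If the test accepts every sufficient matrix of rank $r$ and rejects every matrix of rank $r$ outside $\mathbf P_0$, then on some sufficient matrix of rank $r$ it makes at least*

$$\binom nr^{1-C(k/r)^{1/4}} \tag{4.3}$$

*queries.*

(ii) *If the test accepts every $\mathbf P$-matrix and rejects every matrix outside $\mathbf P_0$, then on some $\mathbf P$-matrix it makes at least $2^{\,n(1-C(k/n)^{1/4})}$ queries.*

*Proof.* In (ii) put $r=\lfloor n/2\rfloor$. Since then $\binom nr\ge2^n/(n+1)$, it suffices to establish (4.3) in both parts and enlarge $C$. If $(h/r)^{1/3}>1/10$, then (4.3) is less than one for $C\ge8$, and at least one query is necessary. So assume (3.1).

Apply Lemma 2.1 to every query in the tree. To the resulting polynomials apply Lemma 4.1 in part (i), and Lemma 4.2 in part (ii). This produces finitely many units. Choose $\omega^0=(\lambda^0,t^0,G^0,E^0)\in O\cap X$ at which none of their numerators or denominators vanishes.

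Consider the directions

$$v^+=\mathbf 1,\qquad v^Q=\mathbf 1-(1+\eta)\chi_Q\quad(Q\in Z).$$

Obtain $\omega^+$ and $\omega^Q$ from $\omega^0$ by replacing $t^0$ with $t^0+\varepsilon v^+$ and $t^0+\varepsilon v^Q$. Choose $\varepsilon>0$ so small that all these points lie in $O$ and that every unit has the same sign at them as at $\omega^0$.

Let $A^+$ and $A^Q$ be the corresponding matrices $B$ in part (i), and $B+\delta E$ in part (ii). In the latter case $\delta>0$ is chosen last. We take it so small that each of the finitely many polynomials in $\delta$ under consideration, including the principal minors, has the sign of its lowest nonzero coefficient at the point concerned.

For $Q\in Z$ we have $\sigma_Q(t^0)=0$, whence

$$\sigma_Q(t^0+\varepsilon v^+)=\varepsilon r>0,\qquad \sigma_Q(t^0+\varepsilon v^Q)=-\varepsilon\eta r<0.$$

By Theorem 3.2, the test must accept $A^+$ and reject every $A^Q$. So, for each $Q\in Z$, some query on the path followed by $A^+$ distinguishes $A^+$ from $A^Q$.

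A query with a noncritical frame cannot do so, because each of its polynomials has the same sign at both matrices. Consider a critical frame with vector $\ell=\chi_R+c$. Here $\rho(t^0+\varepsilon v)=\varepsilon\ell^Tv$, and (4.1) gives

$$\ell^Tv^+\ge(1-\eta)p>0,\qquad \ell^Tv^Q\ge|R\setminus Q|-2\eta r.$$

If $|R\setminus Q|>2\eta r$, then $\rho$ is positive at both points, and again the answers agree.

Thus the query can distinguish $A^+$ from $A^Q$ only if $|R\setminus Q|\le2\eta r$. In that case $|Q\setminus R|\le h+2\eta r\le3\eta r$. These two differences determine $Q$, so the number of such $Q$ is at most

$$\Big(\frac{en}{3\eta r}\Big)^{6\eta r}\le\binom nr^{O(\eta\log(1/\eta))}. \tag{4.4}$$

Dividing (3.5) by (4.4), we find that the path of $A^+$ contains at least

$$\binom nr^{1-O(\eta\log^2(1/\eta))}$$

queries. Finally, $\eta\log^2(1/\eta)=O(\eta^{3/4})=O((k/r)^{1/4})$. ■

REMARK 4.1. Suppose a test is drawn at random from finitely many trees and errs with probability at most $1/3$ on each relevant input. Choose the matrices above for all these trees at once. For each $Q$, the path of $A^+$ must distinguish $A^+$ from $A^Q$ with probability at least $1/3$. The bounds of Theorem 4.1, divided by three, therefore hold for the expected number of queries.

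We next show that wider queries do lower the base.

THEOREM 4.2. *For $2\le k\le n$, (row, column) sufficiency has a pivotal test of width $k$ and cost $O(n^52^{n-k})$.*

*Proof.* Choose at most $n^2$ sets $K\subset N$ of size $k$ that together cover all pairs of indices. By Theorem 2.1, it is enough to decide the following condition for each such $K$ and each $T\subset\bar K$:

(∗) For every $T'\subset K$ such that $\mathscr P_{T\cup T'}A$ exists, its block $(K,K)$ is (row, column) sufficient of order two.

In all these transforms the variables $x_T,y_{\bar K\setminus T}$ are basic; give them weight $1$. The variables $y_T,x_{\bar K\setminus T}$ are nonbasic; give them weight $-1$. Give $x_K,y_K$ weight zero.

Starting from $A$, make single pivots, not necessarily principal, as long as they increase the total weight of the basic variables. There are at most $2n$ such pivots, and each search for one takes at most $n^2$ queries of width one. The sets of basic variables are the bases of the column matroid of $[-A\ \ \mathrm{Id}_n]$. Hence the final basis, which no single exchange improves, has maximum weight.

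If that weight is less than $n-k$, none of the transforms in (∗) exists, and (∗) holds. Otherwise all variables of weight $1$ are basic and all of weight $-1$ are nonbasic. The variables of weight zero then index a $k\times k$ window. Every transform in (∗) arises by a pivot inside this window. Its existence and its block $(K,K)$ depend only on the window. So (∗) is a semialgebraic condition on the window and takes one further query. ■

Let $\tau(n,k)$ be the least cost of a pivotal test of width $k$ for (row, column) sufficiency. Let $\tau_r(n,k)$ be the corresponding quantity when the input is known to have rank $r$.

COROLLARY 4.1. *Let $2\le k=k(n)\le n$. Then $\tau(n,k)^{1/n}\to2$ if and only if $k/n\to0$.*

*Proof.* Combine Theorems 4.1(ii) and 4.2. ■

COROLLARY 4.2. *If $k\ge2$ and $k/r\to0$, then, uniformly for $n\ge2r$,*

$$\tau_r(n,k)=\binom nr^{1+o(1)}.$$

*Proof.* The lower bound is Theorem 4.1(i). A nonsingular pivot block has order at most $r$, so Theorem 2.1 gives a test of width two and cost at most $n^3\binom nr$. Since $n\ge2r$, we have $\log n/\log\binom nr=O((\log r)/r)$. ■

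## 5. PRACTICALITIES

The bounds above are asymptotic, and we have not tried to make $C$ small. Tests 1–5 of [12] and the test of [10] use much less than our definition permits. They branch on signs of determinants or of entries of transforms, and hence only on signs of minors of $A$. For such tests there is an explicit bound for every $n$.

THEOREM 5.1. *Suppose a decision tree asks only for signs of minors, principal or not, accepts every $\mathbf P$-matrix, and rejects every matrix outside $\mathbf P_0$. Then on some $\mathbf P$-matrix it asks for all $2^{n-1}$ principal minors of odd order.*

*Proof.* We first find a skew-symmetric matrix $K$ whose only zero minors are the principal ones of odd order. It suffices to show that no other minor $\det K_{RS}$ vanishes identically.

If $|R\cap S|$ is even, pair off the elements of $R\cap S$ and match $R\setminus S$ with $S\setminus R$. If it is odd, then $R\ne S$. Choose $i\in R\setminus S$, $l\in R\cap S$, and $j\in S\setminus R$, form the pairs $(i,l)$ and $(l,j)$, and treat the remaining indices as before. Put $k_{ab}=-k_{ba}=1$ for each pair $(a,b)$, and zero elsewhere. Then $K_{RS}$ is a signed permutation matrix. So a generic skew-symmetric $K$ has the required property.

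For $|T|$ odd, $\operatorname{adj}K_{TT}$ is symmetric of rank one and has positive diagonal. After padding with zeros, it equals $z_{(T)}z_{(T)}^T$ for a vector $z_{(T)}$ with support exactly $T$. No two of these vectors are parallel, and for any fixed matrix $E$,

$$\det(K+\delta E)_{TT}=\delta\,z_{(T)}^TEz_{(T)}+\text{higher powers of }\delta.$$

For $|Q|$ odd, let $\Pi_Q$ be the orthogonal projection onto the line of $z_{(Q)}$, and put $E_Q=\mathrm{Id}_n-\theta\Pi_Q$. If $\theta>1$ is close enough to one, then $z_{(T)}^TE_Qz_{(T)}$ is negative for $T=Q$ and positive for every other odd $T$.

For small $\delta>0$, the minors of $K+\delta E_Q$ therefore have the same signs as those of the $\mathbf P$-matrix $K+\delta\,\mathrm{Id}_n$, except that the principal minor indexed by $Q$ is negative. The tree must ask for that minor on the input $K+\delta\,\mathrm{Id}_n$. ■

Thus the $O(n^32^n)$ tests of [12] are within a factor $O(n^3)$ of every test based on signs of minors. For fixed rank $r$, the criterion of [12] takes time proportional to at most $n^{r+1}$. By Theorem 4.1(i), no pivotal test of width $k$ reduces this exponent below $r-Ck^{1/4}r^{3/4}$.

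These are bounds for decision trees on real matrices. They are not bounds on Turing running time, and we make no claim about the bit size of the hard inputs. Nor do they cover a branching that depends on a whole transform, or on numerical values from unrelated transforms. The latter restriction may matter, since comparisons of arbitrary subset sums give decision trees of polynomial depth for the subset sum problem [8]. We do not know whether comparisons between distant transforms give a similar saving for sufficiency.
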